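# The Exact Noise Floor of Derivative-Free Descent Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest gradient norm that can be reached with $Q$ evaluations of a smooth function on $\mathbb R^n$ when each value carries an arbitrary error of size at most $\omega$. Kimiaei and Yousefi proved, under additional ranking and margin hypotheses, that their evolution strategy `DAES` reaches $\mathcal O(\sqrt{nL\omega})$. Let the curvature of the objective lie in a known interval $[\mu,L]$, where $\mu/L\in[-1,1)$ is fixed. We prove that the best guarantee for descent methods, a class that includes `DAES`, is

$$(1+o(1))\sqrt{(L-\mu)\,\omega}\,\Big(\frac{2n}{\log Q}\Big)^{1/4}.$$

This holds as $n\to\infty$ if $\log Q=o(n)$ and the bound $\Delta$ on the initial gap satisfies $\Delta\ge320\sqrt n\,\omega$ and $\log(\Delta/\omega)=o(\log Q)$. It covers nonconvex, convex, and strongly convex objectives. In the same regime, we determine the optimum over all randomized algorithms for nonconvex objectives to within 6.1%. We also determine that optimum up to absolute constants for all three classes, for every budget between a polynomial threshold and $e^{n/16}$. The order is attained by a simple two-point method. The methods that give the leading constants use exponential memory.

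**Keywords:** Noisy Derivative-Free Optimization, Noise Floor, Symmetric Sampling, Complexity Results, Lower Bounds

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient $g:=\nabla f$. Our subject is the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1}$$

in which an evaluation at $x$ returns a number $\tilde f(x)$ within $\omega$ of $f(x)$. The errors need not be random, so averaging does not remove them. We call the smallest gradient norm that can be guaranteed with a given number of evaluations the *noise floor*.

### 1.1 Related work

Kimiaei and Yousefi [1, Theorems 5–7] give high-probability bounds for their direction adaptation evolution strategy (`DAES`). With an angle constant of order $n^{-1/2}$, they obtain $\min_\ell\|g(x^\ell)\|=\mathcal O(\sqrt{nL\omega})$. The corresponding complexity orders are $\varepsilon^{-2}$, $\varepsilon^{-1}$, and $\log\varepsilon^{-1}$ for nonconvex, convex, and strongly convex objectives. Their proof assumes a failure budget for the noisy ranking, a within-group dominance condition, and a cross-group margin condition. The accuracy $\sqrt{nL\omega}$ also appears for randomized line searches [2], finite differences [3], and model-based methods [4].

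Lower bounds for erroneous value oracles were developed by Singer and Vondrák [5] and by Li and Risteski [6] for convex objectives, and by Jin et al. [7] for second-order stationarity. The closest recent results are those of Pasechnyuk-Vilensky et al. [8] and Loginov et al. [9]. They concern the objective gap in convex problems, and in several regimes they determine the admissible noise up to constants and a factor $\sqrt{\log Q}$.

These works use the fact that noise biases a randomized difference estimator of radius $\rho$ by only $\mathcal O(\sqrt n\,\omega/\rho)$. Balancing this against the smoothing bias $L\rho$ gives $n^{1/4}\sqrt{L\omega}$, so we do not claim the exponent $1/4$ itself as new. That calculation does not show whether more evaluations lower the floor, and it does not give the constant.

### 1.2 Our contribution

Let the curvature of $f$ lie in $[\mu,L]$, where $\mu=-L$ is the general nonconvex case, and set

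$$\hat L:=\frac{L-\mu}{2},\qquad \bar\varepsilon(Q):=\sqrt{\hat L\omega}\,\Big(\frac{n}{2\log Q}\Big)^{1/4}. \tag{2}$$

Our main result is Theorem 4. It assumes that the bound $\Delta$ on the initial gap is at least $320\sqrt n\,\omega$, and it has three parts.

1. For budgets between a polynomial threshold and $e^{n/16}$, the floor over all randomized algorithms lies between $0.4\,\bar\varepsilon(Q)$ and $30\,\bar\varepsilon(Q)$. No logarithmic gap remains.
2. If $\mu/L$ is fixed and $\log(\Delta/\omega)\ll\log Q\ll n$, the floor of descent methods is $(2+o(1))\,\bar\varepsilon(Q)$.
3. In the same regime and for $\mu=-L$, the floor over all algorithms lies asymptotically between $1.258\,\bar\varepsilon(Q)$ and $1.336\,\bar\varepsilon(Q)$.

In parts 1 and 3, any evaluated point may serve as the solution. The upper bounds come from new methods that keep the symmetric sampling of `DAES` and need none of its three additional hypotheses. The lower bounds apply to `DAES` as well.

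Several tools are borrowed. Concentration of symmetric differences was used by Shamir [11], and multiplicative weights go back to Littlestone and Warmuth [12]. Hiding a direction in a double cone follows [6, 8], and the lower bound in part 1 uses a perturbed quadratic of the kind used in [9]. To our knowledge, the matching dependence on $Q$ and the leading constants are new. The constants rest on an elimination scheme for gradient directions (Section 3.2) and on hard functions built by Whitney extension with the optimal Lipschitz constant (Section 3.3).

### 1.3 Notation and Organization

Norms are Euclidean, logarithms are natural, and $t_+:=\max\{t,0\}$. The unit sphere of $\mathbb R^n$ is $\mathbb S^{n-1}$. A function is *$M$-smooth* if its gradient is $M$-Lipschitz on $\mathbb R^n$. We assume $n\ge16$ throughout and write $\chi:=L/\hat L\ge1$. We also use

$$\kappa_*:=\max_{0\le r\le\pi/2}r\cos r=0.56109\ldots,$$

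where the maximum is attained at $r_*=0.86033\ldots$.

Section 2 describes the methods. Sections 3.1 and 3.2 prove the upper bounds, Section 3.3 proves the lower bounds, and Section 3.4 combines them. Section 4 states what remains open.

## 2 `TPS` and `DES`: Two DFO Methods

Both methods know $L$ and $\mu$. They take a target accuracy $\varepsilon$ and an angle parameter $\theta$, which are calibrated to $\omega$ in Section 3.

### 2.1 Mutation Phase

At a point $x$, a *mutation of radius $\rho$* draws $u$ uniformly from $\mathbb S^{n-1}$ and computes

$$Y:=\frac{\tilde f(x+\rho u)-\tilde f(x-\rho u)}{2\rho}. \tag{3}$$

A typical $u$ has alignment of order $n^{-1/2}$ with the gradient. Roughly a fraction $e^{-n\theta^2/2}$ of the samples has alignment at least $\theta$. Both methods exploit these rare samples, which remain informative when noise overwhelms the typical ones.

### 2.2 The `TPS` Algorithm

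The *thresholded pair search* discards every mutation whose difference is small.

**Algorithm 1** `TPS`

For $\ell=0,1,\ldots$:

1. Perform a mutation of radius $\rho=\varepsilon/(32\hat L)$ at $x^\ell$.
2. If $|Y|\ge\theta\varepsilon/2$, set $x^{\ell+1}:=x^\ell-(Y/L)u$. Otherwise set $x^{\ell+1}:=x^\ell$.

### 2.3 The `DES` Algorithm

The *direction elimination strategy* keeps weights on candidate gradient directions. It has two further parameters, a slack $\eta$ and a failure probability $\gamma$. Let $V\subset\mathbb S^{n-1}$ be an $\eta\theta$-net with $|V|\le(3/(\eta\theta))^n$, and put

$$N:=2\lceil e^{n\theta^2/2}\rceil,\qquad \vartheta:=(1-3\eta)\theta,\qquad B_d:=\{v\in V: v^Td>\eta\},$$

$$k_\ell:=\big\lceil16N\log\big(2(\ell+1)^2|V|/\gamma\big)\big\rceil .$$

The mutation radius is $\rho=r\varepsilon/\hat L$ with $r=1/2$.

**Algorithm 2** `DES`

Evaluate $\tilde f(x^0)$. For $\ell=0,1,\ldots$:

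1. Set $w(v):=1$ for all $v\in V$.
2. Repeat the following for $k_\ell$ rounds, or until all weights vanish. In each round, $\Pi$ is the probability measure on $V$ proportional to $w$.
   - **Poll round.** If $\Pi(B_d)>1/N$ for some $d\in V$, evaluate $y:=x^\ell-\frac{\eta\varepsilon}{2L}d$. If $\tilde f(y)\le\tilde f(x^\ell)-\frac{\eta^2\varepsilon^2}{16L}$, the poll *succeeds*: set $x^{\ell+1}:=y$ and start the next iteration. Otherwise set $w:=0$ on $B_d$.
   - **Mutation round.** If there is no such $d$, perform a mutation at $x^\ell$. Let $\sigma:=1$ if $Y\ge0$ and $\sigma:=-1$ otherwise. Halve $w(v)$ for every $v$ with $\sigma v^Tu\le-\vartheta$.
3. If no poll succeeded, stop and return $x^\ell$.

For $\mu=-L$ we also use a variant, `DES-ray`. It takes $r=(1-\eta)r_*$. In each mutation round it additionally evaluates the points $x^\ell\pm(j/J)\rho u$ for $1\le j<J$, where $J:=\lceil1/\eta\rceil$. These points are candidate solutions, and their values are not used.

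## 3 Analytical Study

We make three assumptions, on the **C**urvature, the initial **G**ap, and the **N**oise.

**Assumption 1** ($\mathbf{A_C}$). *The function $f$ is continuously differentiable and, for given $-L\le\mu<L$,*

$$\frac\mu2\|s\|^2\le f(x+s)-f(x)-g(x)^Ts\le\frac L2\|s\|^2,\qquad x,s\in\mathbb R^n .$$

For $\mu=-L$, this is equivalent to $L$-smoothness. The cases $\mu=0$ and $\mu>0$ add convexity and strong convexity.

**Assumption 2** ($\mathbf{A_G}$). *With $\underline f:=\inf f$, we have $f(x^0)-\underline f\le\Delta$.*

**Assumption 3** ($\mathbf{A_N}$). *Each evaluation has an error of at most $\omega>0$ in absolute value. The error may depend on the query point and on the whole past.*

**Definition 1.** The floor $\varepsilon_{\rm all}(Q)$ is the infimum of those $\varepsilon$ for which some randomized algorithm with at most $Q$ evaluations has the following property. On every instance satisfying Assumptions 1–3, with probability at least $2/3$, it evaluates a point with $\|g\|\le\varepsilon$.

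A *descent method* keeps an iterate, initially $x^0$, and replaces it only by an evaluated point with a strictly smaller noisy value. Its queries are unrestricted. The floor $\varepsilon_{\rm des}(Q)$ is defined in the same way over descent methods, with the requirement $\min_\ell\|g(x^\ell)\|\le\varepsilon$.

Both `DAES` and `DES` are descent methods, and the last requirement is the criterion of [1, Theorem 5].

We need two preliminary lemmas. For $u$ uniform on $\mathbb S^{m-1}$, $m\ge2$, let $P_m(t):=\mathbb P(|u_1|\ge t)$. The standard cap estimate [14] is

$$P_m(t)\le2e^{-mt^2/2},\qquad t\ge0. \tag{4}$$

**Lemma 1 (Spherical Tails)**

*(i) If $\psi$ is odd and 1-Lipschitz on $\mathbb S^{m-1}$, then $\mathbb P(|\psi(u)|\ge t)\le P_m(t)$ for all $t>0$.*

*(ii) If $n^{-1/2}\le\theta\le1/4$ and $c\ge1$, then*

$$P_n(\theta)\ge\tfrac12e^{-3n\theta^2},\qquad P_n(c\theta)\le c\,e^{-0.4(c^2-1)}P_n(\theta).$$

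*Proof* (i) Since $|\psi|\le1$, we may assume $t\le1$. The sets $A:=\{\psi\ge t\}$ and $-A$ are at Euclidean distance at least $2t$. Their open geodesic neighborhoods of radius $\arcsin t$ are therefore disjoint, and each has measure at most $1/2$.

By Lévy's isoperimetric inequality [13], caps have the smallest neighborhoods among sets of given measure. If $A$ had larger measure than $\{u_1\ge t\}$, its neighborhood would thus have measure greater than $1/2$, a contradiction.

(ii) The density of $|u_1|$ is $b_n(1-s^2)^{(n-3)/2}$. Comparison with a Gaussian integral gives $b_n\ge\sqrt{2(n-3)/\pi}$, so $b_n\theta\ge1/2$. Integrating over $[\theta,2\theta]$ yields

$$P_n(\theta)\ge\tfrac12(1-4\theta^2)^{n/2}\ge\tfrac12e^{-3n\theta^2}.$$

The second bound is trivial if $c\theta\ge1$. Otherwise,

$$P_n(c\theta)=c\int_\theta^{1/c}b_n(1-c^2s^2)^{(n-3)/2}\,ds .$$

On this range, $1-c^2s^2\le(1-s^2)e^{-(c^2-1)\theta^2}$. The claim follows from $(n-3)\theta^2/2\ge0.4$. □

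**Lemma 2 (Symmetric Differences)** *Under $(\mathbf{A_C})$, fix $x$ and $\rho>0$, and define*

$$f_x(y):=f(y)-\frac{L+\mu}{4}\|y-x\|^2,\qquad D(u):=f(x+\rho u)-f(x-\rho u).$$

*Then $f_x$ is $\hat L$-smooth, $\nabla f_x(x)=g(x)$, and $D(u)=f_x(x+\rho u)-f_x(x-\rho u)$. Moreover,*

$$\psi(u):=\frac{D(u)}{2\rho}-g(x)^Tu$$

*is odd and $\hat L\rho$-Lipschitz on the unit ball.*

*Proof* The function $f_x$ satisfies $(\mathbf{A_C})$ with the interval $[-\hat L,\hat L]$, and the quadratic term cancels in $D$. For $\|u\|\le1$, the vector

$$\nabla\psi(u)=\tfrac12\big(\nabla f_x(x+\rho u)+\nabla f_x(x-\rho u)\big)-\nabla f_x(x)$$

has norm at most $\hat L\rho$. □

### 3.1 Complexity of `TPS`

**Theorem 1 (Complexity of `TPS`)** *Under Assumptions 1–3, let $n^{-1/2}\le\theta\le1/4$, $\varepsilon\ge16\sqrt{\hat L\omega/\theta}$, and $\gamma\in(0,1)$. With probability at least $1-\gamma$, `TPS` achieves $\min_{\ell<k}\|g(x^\ell)\|\le\varepsilon$ for*

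$$k=\Big\lceil4e^{3n\theta^2}\Big(\frac{2K}{\theta^2}+\log\frac1\gamma\Big)\Big\rceil. \tag{5}$$

*Here one may take:*

*(i) $K=L\Delta/\varepsilon^2$ for **nonconvex** functions;*

*(ii) $K=2LR/\varepsilon$ for **convex** functions whose level set $\{f\le f(x^0)\}$ lies within distance $R$ of a minimizer $\underline x$;*

*(iii) $K=\frac{L}{2\mu}\big(1+(\log(2\mu\Delta/\varepsilon^2))_+\big)$ for **strongly convex** functions.*

*Proof* Write $F:=f-\underline f$ and $F_0:=F(x^0)$. We may assume $F_0>0$. In the three cases, let $\zeta(z)$ be

$$\varepsilon^2,\qquad \max\{\varepsilon,\min\{z,F_0\}/R\}^2,\qquad \max\{\varepsilon^2,2\mu z\},$$

respectively. Then $\zeta$ is nondecreasing, and

$$\|g(x)\|>\varepsilon\quad\Longrightarrow\quad\varepsilon^2\le\zeta(F(x))\le\|g(x)\|^2 . \tag{6}$$

In case (iii), this is the Polyak–Łojasiewicz inequality. In case (ii), convexity gives $F(x)\le\|g(x)\|\|x-\underline x\|$ and $\|x-\underline x\|\le R\max\{1,F(x)/F_0\}$, which imply (6).

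Define the potential $\Phi(x):=L\int_0^{F(x)}dz/\zeta(z)\ge0$. Integration gives $\Phi(x^0)\le K$.

Condition on the past at an iterate with $g:=g(x^\ell)$ and $\|g\|>\varepsilon$. With $\psi$ from Lemma 2, put

$$p:=P_n(\theta),\qquad Z:=\frac{32|\psi(u)|}{\theta\varepsilon},\qquad \xi:=Y-g^Tu .$$

Lemmas 1 and 2 give $\mathbb P(Z\ge c)\le ce^{-0.4(c^2-1)}p$ for $c\ge1$. Since $\omega/\rho\le\theta\varepsilon/8$, we also have $|\xi|\le(Z+4)\theta\varepsilon/32$.

Let $X:=2(\Phi(x^{\ell+1})-\Phi(x^\ell))/\theta^2$, so that $X=0$ if the mutation is discarded. If a step is taken, then $f(x^{\ell+1})-f(x^\ell)\le(\xi^2-(g^Tu)^2)/(2L)$. As $\Phi$ is a concave function of $F$, this gives

$$X\le\frac{\xi^2-(g^Tu)^2}{\theta^2\,\zeta(F(x^\ell))}.$$

Using (6), we obtain three bounds.

- If $Z\le4$, then $|\xi|\le\theta\varepsilon/4$. A step is taken only if $|g^Tu|\ge\theta\varepsilon/4$, so $X\le0$.
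- If $Z\le4$ and $|g^Tu|\ge\theta\|g\|$, then a step is taken and $X\le-15/16$.
- If $Z>4$, then $X\le Z^2/256$.

Hence, whatever the noise,

$$e^X\le1-0.6\cdot\mathbf 1\{|g^Tu|\ge\theta\|g\|\}+e^{Z^2/256}\,\mathbf 1\{Z>4\}.$$

The last term has expectation at most

$$p\sum_{j\ge4}j\,e^{(j+1)^2/256-0.4(j^2-1)}\le p\sum_{j\ge4}je^{-1.4j}<0.1p .$$

Thus $\mathbb E e^X\le1-p/2$.

Let $T$ be the first index with $\|g(x^T)\|\le\varepsilon$. Iterating the last bound gives

$$\mathbb P(T\ge k)\le\mathbb E\big[e^{2\Phi(x^k)/\theta^2}\mathbf 1\{T\ge k\}\big]\le\exp\big(2K/\theta^2-kp/2\big).$$

By Lemma 1(ii) and (5), this is at most $\gamma$. □

**Remark 1** For $\theta=n^{-1/2}$, the cost is $\mathcal O(nK+\log\gamma^{-1})$ evaluations. The nonconvex order $nL\Delta/\varepsilon^2$ cannot be improved in sufficiently high dimension, even without noise [10].

### 3.2 Complexity of `DES`

We treat both variants together. Set $(a_0,\kappa):=(1/2,1/4)$ for `DES` and $(a_0,\kappa):=(\cos r_*,\kappa_*)$ for `DES-ray`. In both cases,

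$$r\le1,\qquad \kappa-\eta\le ra_0\le1,\qquad r(2a_0-r)\ge1/4 . \tag{7}$$

Throughout this subsection, Assumptions 1–3 hold and

$$0<\eta\le10^{-3},\qquad \frac{5}{\eta\sqrt n}\le\theta\le\frac{\eta^2}{64\chi},\qquad \hat L\omega\le(\kappa-5\sqrt\eta)\,\theta\varepsilon^2 . \tag{8}$$

We write $t:=\theta\sqrt n$, so that $\eta t\ge5$.

The argument compares two rates. Lemma 3 shows that a mutation round removes a fraction of order $1/N$ of the total weight, whichever sign is observed. Lemma 4 shows that the true gradient direction loses weight more slowly.

**Lemma 3 (Spread Weights)** *Suppose that $\Pi(B_d)\le1/N$ for all $d\in V$. With probability at least $1/2$ over $u$, both $\{v:v^Tu\ge\vartheta\}$ and $\{v:v^Tu\le-\vartheta\}$ have $\Pi$-measure at least $1/(2N)$.*

*Proof* Let $m:=N/2$. We first show that unit vectors $v_1,\dots,v_m$ with $v_i^Tv_j\le\eta$ for $i\ne j$ satisfy

$$\mathbb P\big(\max_iv_i^Tu\ge\vartheta\big)\ge7/8 . \tag{9}$$

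Write $u=z/\|z\|$ with $z$ standard Gaussian. Slepian's inequality [15] states that, for centered Gaussian vectors with fixed variances, increasing the covariances makes the maximum stochastically smaller. Hence $\max_iv_i^Tz$ stochastically dominates

$$S:=\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\max_{1\le i\le m}\xi_i,$$

where the $\xi_i$ are independent standard Gaussians.

Since $(1-\eta)t+1\le t-4$, we have

$$m\,\mathbb P\big(\xi_1>(1-\eta)t\big)\ge(2\pi)^{-1/2}e^{(t^2-(t-4)^2)/2}\ge3 .$$

So, except with probability $e^{-3}+0.023$, we have $\max_{i\ge1}\xi_i>(1-\eta)t$ and $\xi_0\ge-2$. In that case,

$$S\ge(1-2\eta)t-2\ge(1-3\eta)t+3\ge\vartheta(\sqrt n+3).$$

Gaussian concentration gives $\mathbb P(\|z\|>\sqrt n+3)\le e^{-9/2}$. The three exceptional probabilities sum to less than $1/8$, which proves (9).

Now draw $v_1,\dots,v_m$ successively and independently of $u$, taking $v_i$ from $\Pi$ conditioned on avoiding $\bigcup_{j<i}B_{v_j}$. The excluded set has measure less than $1/2$. Thus the law of each $v_i$ is at most $2\Pi$, and (9) applies to every outcome.

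With $\Pi_u:=\Pi\{v:v^Tu\ge\vartheta\}$, the union bound gives

$$\tfrac78\le\mathbb E\min\{1,N\Pi_u\}\le\tfrac12+\tfrac12\,\mathbb P\big(\Pi_u\ge1/(2N)\big).$$

The last probability is therefore at least $3/4$. The same holds for $-u$, and the claim follows. □

At an iterate $x$ with $\|g(x)\|>\varepsilon$, let $\bar v:=g(x)/\|g(x)\|$, and fix $v^*\in V$ with $\|v^*-\bar v\|\le\eta\theta$. Call $u$ *regular* if

$$\bar v^T\nabla f_x(x\pm\rho u)\ge a_0\varepsilon\qquad\text{for both signs.} \tag{10}$$

**Lemma 4 (Survival of the Gradient Direction)** *In a mutation round at such an iterate, the conditional probability that $u$ is regular and $w(v^*)$ is halved is at most $1/(16N)$.*

*Proof* Replacing $f$ by $(\hat L/\varepsilon^2)f(\varepsilon\,\cdot/\hat L)$, we may assume $\hat L=\varepsilon=1$. Then $\rho=r$ and $\omega\le(\kappa-5\sqrt\eta)\theta$. Decompose $u=s\bar v+y$ with $y\perp\bar v$.

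Suppose that the event occurs. Halving requires $\sigma s\le-s_0$, where $s_0:=(1-4\eta)\theta$. Hence $|s|\ge s_0$ and $\operatorname{sign}(s)Y\le0$, so that $\operatorname{sign}(s)D(u)\le2\omega$.

Expanding $f_x$ about the two points $x\pm ru$ gives

$$\Big|D(u)-D(y)-rs\,\bar v^T\big(\nabla f_x(x+ru)+\nabla f_x(x-ru)\big)\Big|\le r^2s^2 .$$

With (10), this yields

$$|D(y)|\ge\varphi(|s|)-2\omega,\qquad \varphi(z):=2ra_0z-r^2z^2 .$$

The function $\varphi$ is concave, and (7) gives $\varphi(1)\ge1/4\ge\varphi(s_0)$. Therefore

$$\varphi(|s|)\ge\varphi(s_0)\ge2(\kappa-\eta)(1-4\eta)\theta-\theta^2\ge(2\kappa-11\eta)\theta .$$

It follows that $|D(y)|\ge(10\sqrt\eta-11\eta)\theta\ge8\sqrt\eta\,\theta$. Since $g(x)^Ty=0$ and $r\le1$, the event implies

$$|s|\ge s_0\qquad\text{and}\qquad|\psi(y)|\ge4\sqrt\eta\,\theta . \tag{11}$$

These two conditions do not involve the noise. Given $s$, the vector $y$ is uniform on a centered sphere of radius at most one in $\bar v^\perp$. By Lemmas 1(i) and 2 and by (4), the probability of (11) is at most

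$$2e^{-(1-8\eta)t^2/2}\cdot2e^{-8(n-1)\eta\theta^2}\le4e^{-t^2/2-3.5\eta t^2}.$$

This is at most $1/(16N)$, because $N\le4e^{t^2/2}$ and $\eta t^2\ge25$. □

**Lemma 5 (Regularity)** *Let $\|g(x)\|>\varepsilon$. For `DES`, every $u$ is regular. For `DES-ray`, either $u$ is regular or the round evaluates a point with $\|g\|\le\varepsilon$.*

*Proof* For `DES`, Lemma 2 gives $\bar v^T\nabla f_x(x\pm\rho u)\ge\varepsilon-\hat L\rho=\varepsilon/2$.

For `DES-ray`, we have $f_x=f$ and $\hat L=L$. Suppose that $\|g\|>\varepsilon$ at all points of the round. Their spacing is at most $\eta\varepsilon/L$, so $\|g\|\ge(1-\eta)\varepsilon$ on the segment $[x-\rho u,x+\rho u]$.

Along this segment, the unit vector $g/\|g\|$ moves with speed at most $L/((1-\eta)\varepsilon)$. The angle between $g(x\pm\rho u)$ and $\bar v$ is thus at most $L\rho/((1-\eta)\varepsilon)=r_*<\pi/2$. This gives (10). □

**Theorem 2 (Complexity of `DES`)** *Under Assumptions 1–3 and (8), let $K_0:=L\Delta/\varepsilon^2$ and $\gamma\in(0,1)$. Both variants stop after at most*

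$$C_\eta\,(1+K_0)\Big(n\log n+\log\frac{1+K_0}{\gamma}\Big)\,e^{n\theta^2/2} \tag{12}$$

*evaluations, where $C_\eta$ depends only on $\eta$. With probability at least $1-\gamma$, `DES` returns an iterate with $\|g\|\le\varepsilon$. For $\mu=-L$, with probability at least $1-\gamma$, `DES-ray` evaluates such a point.*

*Proof* By (8), $2\omega\le\eta^2\varepsilon^2/(32L)$. Each successful poll therefore lowers $f$ by at least $\eta^2\varepsilon^2/(32L)$, and there are at most $1+32K_0/\eta^2$ iterations. A round costs at most $2\lceil1/\eta\rceil$ evaluations, and $|V|\le n^{n/2}$. This proves (12).

Condition on reaching iteration $\ell$ with $\|g(x^\ell)\|>\varepsilon$. If a poll uses a direction $d$ with $v^*\in B_d$, then $g(x^\ell)^Td\ge\eta\varepsilon/2$. Hence $f(y)\le f(x^\ell)-\eta^2\varepsilon^2/(8L)$, and the poll succeeds. So $w(v^*)$ stays positive, and we may define

$$\Lambda:=\frac{\sum_{v\in V}w(v)}{w(v^*)}\ge1 .$$

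Initially $\Lambda=|V|$. An unsuccessful poll multiplies $\Lambda$ by at most $1-1/N$.

A mutation round multiplies $\Lambda$ by $AB$. Here $A\le1$ is the factor applied to the total weight, and $B$ equals $2$ if $w(v^*)$ is halved and $1$ otherwise. Lemma 3 gives $\mathbb EA\le1-1/(8N)$, whichever sign is observed. Since $AB\le A+B-1$, Lemma 4 gives

$$\mathbb E\big[AB\,\mathbf 1\{u\text{ regular}\}\big]\le1-\frac1{16N}.$$

Reset $\Lambda$ permanently to zero as soon as a poll succeeds or an irregular $u$ is drawn. The resulting process contracts in conditional expectation by the factor $1-1/(16N)$ in every round. The probability that it is nonzero after $k_\ell$ rounds is therefore at most

$$|V|\,e^{-k_\ell/(16N)}\le\frac{\gamma}{2(\ell+1)^2}.$$

These bounds sum to less than $\gamma$. With probability at least $1-\gamma$, the final iteration thus either has $\|g(x^\ell)\|\le\varepsilon$ or draws an irregular $u$. Lemma 5 completes the proof. □

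### 3.3 Lower Bounds

By translation, let $x^0=0$. In this subsection, $\Delta\ge320\sqrt n\,\omega$ and

$$\theta:=\sqrt{\frac{2\log(4Q)}{n}},\qquad \mathcal C:=\{x:|x_1|\le\theta\|x\|\},\qquad \beta:=\frac{L+\mu}{L-\mu}\ge0 .$$

Note that $\theta\ge n^{-1/2}$. The next statement adapts the hiding argument of [6] and [8, Lemma II.4] to our criteria.

**Proposition 1 (Hidden Direction)** *Let $\phi$ be $M$-smooth, let $H$ be continuous and radial, and let $\nu>0$. Suppose that $|\phi-H|\le\nu$ on $\mathcal C$ and $\phi(0)-\inf\phi\le320\sqrt n\,\nu$. Then*

$$\varepsilon_{\rm all}(Q)\ge\sqrt{\frac{\hat L\omega}{M\nu}}\ \inf_{x\in\mathcal C}\|M\beta x+\nabla\phi(x)\| .$$

*If also $H\ge H(0)$, then $\varepsilon_{\rm des}(Q)\ge\sqrt{\hat L\omega/(M\nu)}\,\|\nabla\phi(0)\|$.*

*Proof* Let $\tau:=\sqrt{M\omega/(\hat L\nu)}$. For an orthogonal matrix $U$, define

$$f_U(x):=\frac{L+\mu}4\|x\|^2+\frac\omega\nu\,\phi(Ux/\tau),\qquad f_0(x):=\frac{L+\mu}4\|x\|^2+\frac\omega\nu\,H(x/\tau).$$

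The second term of $f_U$ is $\hat L$-smooth, so $f_U$ satisfies $(\mathbf{A_C})$. It also satisfies $(\mathbf{A_G})$. With $z=Ux/\tau$,

$$\|\nabla f_U(x)\|=\sqrt{\hat L\omega/(M\nu)}\;\|M\beta z+\nabla\phi(z)\| .$$

Let the oracle return $f_0(x)$ if $Ux\in\mathcal C$, and $f_U(x)$ otherwise. Then $(\mathbf{A_N})$ holds.

Fix the random seed of an algorithm and run it with the answers $f_0$. Its queries do not depend on $U$. For Haar-distributed $U$, (4) shows that they all lie in $U^{-1}\mathcal C$ with probability at least $1-2Qe^{-n\theta^2/2}=1/2$. On this event, the run coincides with the actual one.

Averaging over seeds, we find a fixed $U$ for which this event has probability at least $1/2$. This proves the first bound. If $H\ge H(0)$, no answer on this event is below $f_0(0)$. A descent method then stays at $x^0$, which proves the second bound. □

For the leading constants we need hard functions that lose little or nothing in smoothness. We use the theorem of Wells [16], in the form given in [17, Section 3]. It states that values $H(x)$ and gradients $G(x)$, prescribed on a set $E\subset\mathbb R^n$, extend to an $M$-smooth function if and only if, for all $x,y\in E$,

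$$\Big|H(y)-H(x)-\tfrac12\big(G(x)+G(y)\big)^T(y-x)\Big|\le\frac M4\|x-y\|^2-\frac1{4M}\|G(x)-G(y)\|^2 . \tag{13}$$

Let $\bar t$ denote the projection of $t\in\mathbb R$ onto $[-\pi/2,\pi/2]$. We use two profiles, each with $h(0)=0$.

| Profile | $h'(t)$ | $a(t)$ | $M$ | $\kappa=\max_t t\,a(t)$ |
|---|---|---|---|---|
| I | $0$ | $(1-\lvert t\rvert)_+$ | $1$ | $1/4$ |
| II | $\sin\bar t$ | $\cos\bar t$ | $9/8$ | $\kappa_*$ |

They correspond to the two cases of Lemma 5: the gradient shrinks in Profile I and rotates in Profile II.

**Lemma 6 (Hard Functions)** *For either profile, let $H(x):=h(\|x\|)\ge0$. There is an $M$-smooth $\phi$ with $\|\nabla\phi(0)\|=1$, $\phi(0)-\inf\phi\le80$, and*

$$|\phi-H|\le\kappa\theta+200\theta^2\quad\text{on }\mathcal C .$$

*For Profile II, also $\|\nabla\phi\|\ge1-13\theta$ on $\mathcal C$.*

*Proof* The function $H$ is 1-Lipschitz and 1-smooth. On $E:=\{x_1=0\}\cup\{\|x\|\ge11\}$, prescribe the values $H$ and the gradients

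$$G(x):=\nabla H(x)+a(\|x\|)e_1 .$$

Then $\|G\|\le1$ on $E$, with equality for Profile II. We verify (13) in three cases, which cover all pairs up to symmetry.

*Case 1:* $\|x\|,\|y\|\ge2$. The data are those of $H$, so (13) holds.

*Case 2:* $\|x\|<2$ and $\|y\|\ge11$. With $d:=\|x-y\|\ge9$, the left side is at most $2d$ and the right side is at least $d^2/4-1\ge2d$.

*Case 3:* $x_1=y_1=0$. For fixed $\|x\|$ and $\|y\|$, the expression inside the absolute value and the right side are both affine in $x^Ty$. It therefore suffices to treat points on a line through the origin. Thus we must show, for real $t_1<t_2$, that

$$|T|\le\frac M4(t_2-t_1)^2-\frac{(h'(t_2)-h'(t_1))^2+(a(t_2)-a(t_1))^2}{4M}, \tag{14}$$

where $T:=h(t_2)-h(t_1)-\frac12(h'(t_1)+h'(t_2))(t_2-t_1)$. For Profile I, this holds because $T=0$ and $a$ is 1-Lipschitz.

For Profile II, (14) is trivial if $t_1\ge\pi/2$ or $t_2\le-\pi/2$. When an endpoint moves outward beyond $\pm\pi/2$, the quantity $|T|$ changes at rate at most $|h'(t_2)-h'(t_1)|/2\le(t_2-t_1)/2$, while the right side grows at rate $M(t_2-t_1)/2$. So we may assume $t_{1,2}=c\mp\delta$ with $|c|+\delta\le\pi/2$. Then

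$$|T|=2|\sin c|\,(\sin\delta-\delta\cos\delta)\le\tfrac23\delta^3\cos\delta,$$

and the right side of (14) equals $M\delta^2-M^{-1}\sin^2\delta$. It remains to check that

$$\frac23\,\delta\cos\delta+\frac89\Big(\frac{\sin\delta}{\delta}\Big)^2\le\frac98,\qquad0<\delta\le\frac\pi2 . \tag{15}$$

If $\delta^2\le3/4$, then $(\sin\delta/\delta)^2\le1-\delta^2/3+2\delta^4/45\le1-0.3\delta^2$. The tangent at $0.6$ to the concave function $\delta\cos\delta$ gives $\delta\cos\delta\le0.204+0.487\delta$. The left side of (15) is thus at most

$$1.0249+0.3247\delta-0.2666\delta^2<1.124 .$$

If $\delta^2>3/4$, then $(\sin\delta/\delta)^2\le0.775$ by monotonicity, and the left side is at most $\frac23\kappa_*+\frac89\cdot0.775<1.07$. This proves (13).

Let $\phi$ be the extension. It satisfies $\phi(0)=0$ and $\nabla\phi(0)=e_1$. For $\|x\|\ge11$, we have $\phi(x)=H(x)\ge0$. For $\|x\|<11$, we have $\phi(x)\ge-11-121M/2>-80$.

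Finally, let $x=y+x_1e_1\in\mathcal C$ with $y_1=0$ and $\|x\|<11$. Then $|x_1|\le11\theta$ and $|x_1|\le\theta\|y\|+11\theta^2$. The function $\phi-H$ is 3-smooth, vanishes at $y$, and has gradient $a(\|y\|)e_1$ there. Hence

$$|\phi(x)-H(x)|\le|x_1|\,a(\|y\|)+\tfrac32x_1^2\le\kappa\theta+200\theta^2 .$$

For Profile II, $\|\nabla\phi(x)\|\ge\|G(y)\|-M|x_1|\ge1-13\theta$. For $\|x\|\ge11$, both bounds follow directly from the prescribed data. □

**Theorem 3 (Lower Bounds)** *Let $\Delta\ge320\sqrt n\,\omega$, $4\le Q\le e^{n/16}$, and $\theta=\sqrt{2\log(4Q)/n}$. Then:*

*(i) $\varepsilon_{\rm all}(Q)\ge0.4\,\bar\varepsilon(Q)$;*

*(ii) $\displaystyle\varepsilon_{\rm des}(Q)\ge2\sqrt{\frac{\hat L\omega}{\theta(1+800\theta)}}$;*

*(iii) if $\mu=-L$, then $\displaystyle\varepsilon_{\rm all}(Q)\ge(1-13\theta)\sqrt{\frac{8L\omega}{9\theta(\kappa_*+200\theta)}}$.*

*Proof* Parts (ii) and (iii) follow from Proposition 1 and Lemma 6, with Profiles I and II and $\nu=\kappa\theta+200\theta^2$. The gap condition holds because $\nu\ge1/(4\sqrt n)$. In part (iii), $\beta=0$.

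For (i), note that $\theta^2\le4(\log Q)/n\le1/4$. Suppose first that $\mu\ge0$, so that $\beta\ge1$. Take $H=0$ and $\phi(x)=x_1b(\|x\|)$ with $b(r):=(1-r)_+^2$. The gradient of $\phi$ is continuous. At $x=ru$ with $\|u\|=1$ and $0<r<1$, the Hessian is

$$b'\,(e_1u^T+ue_1^T)+x_1\Big(b''uu^T+\frac{b'}r(I-uu^T)\Big),$$

which has norm at most $6$. Since $rb(r)\le4/27$, Proposition 1 applies with $M=6$ and $\nu=4\theta/27$.

For $x=ru\in\mathcal C\setminus\{0\}$, we have $6\beta x+\nabla\phi(x)=Au+b(r)e_1$ with $A\ge5r$ and $|u_1|\le1/2$. The squared norm of this vector is at least

$$\tfrac12\big(A^2+b(r)^2\big)\ge\tfrac12(25r^2+1-4r)\ge0.42 ,$$

and at $x=0$ it equals $1$. Hence

$$\varepsilon_{\rm all}(Q)\ge0.687\sqrt{\hat L\omega/\theta}\ge0.577\,\bar\varepsilon(Q).$$

For $\mu<0$, the class contains the class with $\mu=0$. Passing to that subclass costs a factor of at most $\sqrt2$, and $0.577/\sqrt2>0.4$. □

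### 3.4 The Noise Floor

**Theorem 4 (Noise Floor)** *Let $-L\le\mu<L$ and $\Delta\ge320\sqrt n\,\omega$.*

*(i) If $n(\chi\Delta/\omega)^2\le Q\le e^{n/16}$, then*

$$0.4\,\bar\varepsilon(Q)\le\varepsilon_{\rm all}(Q)\le30\,\bar\varepsilon(Q).$$

*(ii) Let $n\to\infty$ with $\mu/L$ fixed, $\log Q=o(n)$, and $\log(\Delta/\omega)=o(\log Q)$. Then*

$$\varepsilon_{\rm des}(Q)=(2+o(1))\,\bar\varepsilon(Q)=(1+o(1))\sqrt{(L-\mu)\,\omega}\,\Big(\frac{2n}{\log Q}\Big)^{1/4}.$$

*(iii) In the regime of (ii) with $\mu=-L$,*

$$\sqrt{\frac8{9\kappa_*}}-o(1)\le\frac{\varepsilon_{\rm all}(Q)}{\bar\varepsilon(Q)}\le\frac1{\sqrt{\kappa_*}}+o(1).$$

*The two constants lie in $[1.258,1.336]$, and their ratio is $\sqrt{9/8}<1.061$.*

*Proof* The lower bounds follow from Theorem 3. In (ii) and (iii), its parameter $\theta$ tends to zero and $\sqrt{\hat L\omega/\theta}=(1+o(1))\bar\varepsilon(Q)$.

For the upper bound in (i), apply Theorem 1(i) with $\gamma=1/3$ and

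$$\theta^2=\frac{\log Q}{6n},\qquad \varepsilon=16\sqrt{\hat L\omega/\theta}=16\cdot12^{1/4}\,\bar\varepsilon(Q)<30\,\bar\varepsilon(Q).$$

This $\theta$ is admissible because $(320n)^2\le Q\le e^{n/16}$. We have $e^{3n\theta^2}=\sqrt Q$ and

$$\frac{2K}{\theta^2}=\frac{\chi\Delta}{128\,\omega\theta}\le\frac{\sqrt Q}{128}.$$

If each iterate is also evaluated, the total cost is at most $3+12\sqrt Q\,(\sqrt Q/128+\log3)\le Q$.

For the upper bounds in (ii) and (iii), use `DES` and `DES-ray`, respectively. Fix $\eta\in(0,10^{-3}]$ and $\gamma=1/3$, and set

$$\theta^2=\frac{2(1-\eta)\log Q}{n},\qquad \varepsilon^2=\frac{\hat L\omega}{(\kappa-5\sqrt\eta)\,\theta}.$$

Since $\theta\to0$ and $\theta\sqrt n\to\infty$, condition (8) eventually holds. Moreover, $K_0\le\chi\Delta/\omega$ and $n\le(\Delta/\omega)^2$. The cost (12) is therefore at most $Q^{1-\eta+o(1)}$, which is eventually below $Q$. The accuracy achieved is

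$$\varepsilon=(\kappa-5\sqrt\eta)^{-1/2}(1-\eta)^{-1/4}\,\bar\varepsilon(Q).$$

Letting $\eta\to0$ gives the constant $\kappa^{-1/2}$, which equals $2$ for `DES` and $\kappa_*^{-1/2}$ for `DES-ray`. □

**Remark 2** As in [1, Theorem 6], the gradient bounds yield error bounds. In the convex case of Theorem 1, some iterate has objective gap at most $R\varepsilon$. In the strongly convex case, some iterate has gap at most $\varepsilon^2/(2\mu)$ and lies within $\varepsilon/\mu$ of the minimizer. Our optimality claims concern only the gradient norm; see [8] for the objective gap.

Table 1 collects the nonconvex results.

**Table 1** Gradient accuracy for $L$-smooth nonconvex objectives, with $\bar\varepsilon=\sqrt{L\omega}\,(n/(2\log Q))^{1/4}$. The last two rows omit $o(1)$ terms.

| Method | Conditions | Accuracy | Lower bound |
|---|---|---|---|
| `DAES` [1] | ranking, dominance, and margin hypotheses | $\mathcal O(\sqrt{nL\omega})$ | none given |
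| `TPS` | Theorem 4(i) | $30\,\bar\varepsilon$ | $0.4\,\bar\varepsilon$, all algorithms |
| `DES` | Theorem 4(ii) | $2\,\bar\varepsilon$ | $2\,\bar\varepsilon$, descent methods |
| `DES-ray` | Theorem 4(iii) | $1.336\,\bar\varepsilon$ | $1.258\,\bar\varepsilon$, all algorithms |

## 4 Conclusion

In the budget ranges of Theorem 4, the attainable gradient norm under bounded noise has order $\sqrt{(L-\mu)\omega}\,(n/\log Q)^{1/4}$. For descent methods, we determined its asymptotic constant for nonconvex, convex, and strongly convex objectives. In the nonconvex case, allowing any evaluated point as the solution gives a strictly smaller constant.

Two questions remain open. The first is the exact constant for unrestricted algorithms, which we located only within a factor $\sqrt{9/8}$ in the nonconvex case. The second concerns computation. `TPS` needs $\mathcal O(n)$ arithmetic operations per evaluation, whereas `DES` stores exponentially many weights and requires very large $n$ to satisfy (8). We do not know whether the constant $2$ can be attained with polynomial work per evaluation.

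## References

[1] Kimiaei, M., Yousefi, M.: A direction adaptation evolution strategy for noisy derivative-free optimization. arXiv:2607.10416 (2026)

[2] Kimiaei, M.: An improved randomized algorithm with noise level tuning for large-scale noisy unconstrained DFO problems. Numerical Algorithms (2025)

[3] Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Foundations of Computational Mathematics **22**, 507–560 (2022)

[4] Chaudhry, A., Scheinberg, K., Sun, S.: Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441 (2026)

[5] Singer, Y., Vondrák, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: Advances in Neural Information Processing Systems 28 (2015)

[6] Li, Y., Risteski, A.: Algorithms and matching lower bounds for approximately-convex optimization. In: Advances in Neural Information Processing Systems 29 (2016)

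[7] Jin, C., Liu, L.T., Ge, R., Jordan, M.I.: On the local minima of the empirical risk. In: Advances in Neural Information Processing Systems 31 (2018)

[8] Pasechnyuk-Vilensky, D., Pavlov, I., Takáč, M., Gasnikov, A.: Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised version (2026)

[9] Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)

[10] Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)

[11] Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. Journal of Machine Learning Research **18**(52), 1–11 (2017)

[12] Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Information and Computation **108**(2), 212–261 (1994)

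[13] Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)

[14] Tkocz, T.: An upper bound for spherical caps. American Mathematical Monthly **119**(7), 606–607 (2012)

[15] Slepian, D.: The one-sided barrier problem for Gaussian noise. Bell System Technical Journal **41**(2), 463–501 (1962)

[16] Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. Journal of Differential Geometry **8**, 135–152 (1973)

[17] Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis **274**, 3003–3032 (2018)
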